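\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Minimizing the Age of Information Over Parallel Erasure Channels With a Shared Buffer: The Limits of Storage Costs and Whittle Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted system in which a base station (BS) forwards the Bernoulli packet arrivals of $N$ sources over $N$ independent erasure channels with acknowledgements. The sources share one buffer of $B$ packets. Replacing the buffer limit with a storage cost splits the problem into single source problems, and gives a lower bound on the weighted age of information. We determine when this bound is asymptotically tight for all networks. Let $Q$ be the ratio of the largest to the smallest success probability, and let $D=\log_2(2+\log_2Q)$. If $B\to\infty$ and $D/B\to\gamma$, then the worst-case ratio of the optimal age to the bound tends to $1/(1-\gamma)$ for $\gamma<1$, and to infinity for $\gamma\geq1$. When $\gamma=0$, we obtain a policy that is asymptotically optimal uniformly in $N$, the arrival rates and the weights. The Whittle index policy built from the same storage cost needs exponentially more memory: on some networks, it exceeds the bound by a factor $\Omega(Q^{1/(8B)})$.
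\end{abstract}

\section{Introduction}
We study a slotted status update system with $N$ sources, a BS and $N$ users. Update packets reach the BS at random times, and each user is served over its own erasure channel. An erased packet can be sent again only if the BS stores it, and the BS has room for $B$ packets in total. The goal is to minimize the weighted age of information \cite{survey}.

Most guarantees for multiple sources with random arrivals treat the channel as the scarce resource. They assume either no buffer \cite{hsu} or a separate buffer for each source \cite{kadota,sun,saurav}. Reference \cite{quantum} has a hard memory constraint, but its memory is cleared in every slot. The Whittle index policy \cite{whittle} is asymptotically optimal, under additional conditions, when a fixed set of arm types is replicated \cite{weber,maatouk,kriouile}. Policies for fully heterogeneous arms are analyzed in \cite{zhang} under a uniform bound on the mixing times. In the other direction, \cite{guha} shows that the Whittle policy can be arbitrarily poor for a non-preemptive problem with two machines.

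Banerjee, Ulukus and Ephremides \cite{source} introduced a storage cost for one source, and found an optimal switching policy when stored packets expire after one slot. Their motivation was the shared buffer problem, for which they suggested deriving a Whittle index policy from the storage cost. This raises two questions. Does a storage cost capture a hard buffer limit? If it does, is the Whittle index the right way to use it?

We answer both questions in the worst case over networks, for packets that do not expire. The difficulty comes from different time scales. A packet on a weak channel stays in the buffer for a long time, and a source that is blocked during this time accumulates age quadratically. Thus, making overflows rare is not enough. Let $Q$ be the ratio of the largest to the smallest success probability, and $D=\log_2(2+\log_2Q)$. Our results are as follows.
\begin{itemize}
\item Any policy that stores $m\geq1$ packets \emph{on average} can be replaced with one that \emph{never} stores more than $m+D+O(\sqrt{m\Lambda}+\Lambda)$ packets, where $\Lambda=\ln(2m/\epsilon)$. The age of each user grows by a factor of at most $1+\epsilon$ (Theorem~\ref{th:round}).
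\item If $B\to\infty$ and $D/B\to\gamma$, then the worst-case ratio of the optimal age to the storage cost bound tends to $1/(1-\gamma)$ for $\gamma<1$, and diverges otherwise (Theorem~\ref{th:gap}).
\item The Whittle policy needs $B=\Omega(\log Q)$ to stay within a constant factor of the bound on all networks (Theorem~\ref{th:whittle}). For $\log\log Q\ll B\ll\log Q$, the bound is asymptotically tight, and yet the Whittle policy can be arbitrarily far from optimal.
\end{itemize}

Our policy follows independent simulated copies of single source policies, an idea used for restless bandits in \cite{hong}. To remove all dependence on mixing times, we protect the copies with a small last-come first-served stack. Its admission factor is squared from one level to the next, which resembles the layered induction of \cite{azar}.

\section{System Model and Problem Formulation}
At the start of each slot, a fresh packet of source $i$ arrives with probability $0<p_i<1$. Channel $i$ is ON in the slot with probability $0<q_i<1$. All these events are independent. On each channel, the BS transmits the freshest packet of that source that it has, and the packet is delivered if the channel is ON. Transmissions are free, so nothing is gained by idling or by keeping an older packet of the same source.

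At the end of slot $t$, the BS learns the channel states from the acknowledgements. The state of an unused channel affects nothing, so the BS may draw it privately. The BS then chooses $a_i(t)\in\{0,1\}$, where $a_i(t)=1$ means that it stores the undelivered packet of source $i$. All other packets are lost. This differs from \cite{source} in two respects: stored packets do not expire, and the acknowledgement precedes the storage decision.

The age $v_i(t)$ is $t$ minus the arrival slot of the freshest packet delivered to user $i$ before slot $t$. Initially, $v_i(1)=1$ and the buffer is empty. For a causal, possibly randomized, policy $\pi$, let
\begin{align}
A_i^\pi&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[v_i(t)],\\
m^\pi&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\E_\pi[a_i(t)],
\end{align}
and $J^\pi=\sum_iw_iA_i^\pi$, with weights $w_i>0$. The shared buffer problem and its Whittle relaxation are
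\begin{align}
J(B)&=\inf\Big\{J^\pi:\ \textstyle\sum_ia_i(t)\leq B\text{ for all }t\Big\},\\
L(m)&=\inf\{J^\pi:\ m^\pi\leq m\}.
\end{align}
Clearly, $L(B)\leq J(B)$. Let $g_i(c)$ be the minimum long-run average of $w_iv_i(t)+c\,a_i(t)$ for source $i$ alone. This is the objective of \cite{source}, with storage cost $c\geq0$. Lemma~\ref{lem:scale} shows that, for $m>0$,
\begin{align}\label{eq:dual}
L(m)=\max_{c\geq0}\Big\{\sum_ig_i(c)-cm\Big\}.
\end{align}
Thus, $L(B)$ is the best lower bound that a storage cost can give.

We call $\max_iq_i/\min_iq_i$ the \emph{disparity} of a network. Throughout, $Q\geq1$ bounds the disparity, and $D=\log_2(2+\log_2Q)$. We wish to find
\begin{align}
\Gamma(B,Q)=\sup\frac{J(B)}{L(B)},
\end{align}
where the supremum is over all $N$ and all $(p_i,q_i,w_i)_{i\leq N}$ with disparity at most $Q$.

\section{Algorithm and Analysis}
We begin with one source, and drop the index $i$.

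\textit{Elementary bounds:} We call a slot a \emph{reset} if a fresh packet arrives and the channel is ON. A reset has probability $pq$ under every policy, and it leads to age $1$ and an empty buffer. Hence, $\E[v(t)]\leq1/(pq)$. Also, $A^\pi\geq1/p$, since the age is at least the time since the last arrival. Let $W(u)$ be the number of slots from slot $u$ through the first delivery of a packet that arrived in slot $u$ or later.

\begin{lemma}\label{lem:basic}
Consider $T$ consecutive slots, starting from any state. Let $f$ be the expected fraction of them that begin with a stored packet. For every $y>0$,
\begin{align}\label{eq:trunc}
\frac1T\sum_t\E[\min\{v(t),y\}]\geq y-\frac{y^2}{2}\Big(q(p+f)+\frac1T\Big).
\end{align}
Further, starting from $v(1)=1$, for every integer $M\geq0$,
\begin{align}\label{eq:forward}
\sum_{t=1}^T(v(t)-M)^+\leq\sum_{u=1}^T(W(u)-M)^+.
\end{align}
\end{lemma}
\begin{Proof}
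Cut the $T$ slots after each delivery. The expected number of pieces is at most $q(p+f)T+1$. The age is at least $u$ in the $u$th slot of a piece, and $\sum_{u\geq1}(y-u)^+\leq y^2/2$. This gives (\ref{eq:trunc}).

The left side of (\ref{eq:forward}) counts the pairs $(u,t)$ with $t-v(t)<u\leq t-M$. For such a pair, no packet that arrived in slot $u$ or later is delivered before slot $t$. Thus, $u+M\leq t\leq u+W(u)-1$.
\end{Proof}

A \emph{marking policy} marks some arrivals, and stores from each marked arrival until the channel is next ON. We use two of them. The first marks each arrival with probability $\theta$. The second marks the first arrival at or after each multiple of an integer $F$. By (\ref{eq:forward}) with $M=0$, they satisfy, respectively,
\begin{align}
A^\pi&\leq\frac1{\theta p}+\frac1q,&m^\pi&\leq\frac{\theta p}{q},\label{eq:mark}\\
A^\pi&\leq\frac{F-1}2+\frac1p+\frac1q,&m^\pi&\leq\frac1{Fq}.\label{eq:frame}
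\end{align}

\textit{One source with a storage cost:} Let $V(v)$ be the minimum expected cost through the next reset, starting a slot with age $v$ and an empty buffer. Let $U(v,z)$ be the same quantity with a stored packet of age $z<v$. We call $d=v-z$ the \emph{gain} of this packet. It is the time between its arrival and the arrival of the last delivered packet.

Resets do not depend on the policy, so this is a discounted Markov decision process with discount factor $1-pq$. With $Y(v,z)=\min\{V(v),c+U(v,z)\}$,
\begin{align}
V(v)={}&wv+p(1-q)Y(v+1,1)\nonumber\\&+(1-p)V(v+1),\label{eq:V}\\
U(v,z)={}&wv+p(1-q)Y(v+1,1)\nonumber\\&+(1-p)qV(z+1)\nonumber\\&+(1-p)(1-q)Y(v+1,z+1).\label{eq:U}
\end{align}
Adding $pqV(1)$ to both sides gives the average cost optimality equations. Both functions grow at most linearly, and $\E[v(t)]$ is bounded. Hence, $g(c)=pqV(1)$, no policy has a lower limiting average cost, and a stationary policy attains $g(c)$.

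Let $H(v,z)=V(v)-U(v,z)$. Storing is optimal if and only if $H(v,z)\geq c$. Subtracting (\ref{eq:U}) from (\ref{eq:V}),
\begin{align}\label{eq:H}
H(v,z)={}&(1-p)q\big(V(v+1)-V(z+1)\big)\nonumber\\
&+(1-p)(1-q)\big(H(v+1,z+1)-c\big)^+.
\end{align}
As $H$ grows at most linearly, it is the limit of the iterates of (\ref{eq:H}) started from zero.

For the analysis only, we consider a third action called \emph{parking}. A parked packet is retained for free, but it is not transmitted in the next slot. A fresh arrival replaces it as usual.

\begin{lemma}\label{lem:single}
(i) Allowing parking does not reduce $g(c)$.

(ii) Let $w=p=q=1/s$ with $s\geq2$, and consider a packet with gain $xs$. Storing it is strictly optimal if $c<x/2$. Discarding it is strictly optimal if $c>\max\{1,36x^2\}$.
\end{lemma}
\begin{Proof}
Start with an empty buffer, and fix a policy as a function of the arrivals and the channel states. Its cost is affine in the initial age, with slope $w\E[X]\geq w/p$, where $X$ is the slot of the first delivery. Thus, $V$ is concave and $V(z+d)-V(z)\geq wd/p$.

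(i) By concavity, the first term of (\ref{eq:H}) does not increase when $v$ and $z$ both increase by one. Iterating gives $H(v+1,z+1)\leq H(v,z)$. The value of parking is therefore
\begin{align}
&V(v)-(1-p)\big(H(v+1,z+1)-c\big)^+\nonumber\\
&\qquad\geq V(v)-\big(H(v,z)-c\big)^+=Y(v,z).
\end{align}
Hence, the optimality equations still hold, with the same $g(c)$, when parking is allowed.

(ii) Let $d=xs$. From (\ref{eq:H}), $H\geq(1-p)qwd/p\geq x/2$, which proves the first claim.

For the second claim, run an optimal policy from age $1$ and an empty buffer. After slot $X$, the buffer is empty and the relative value is at least $V(1)$. The time $X$ has a geometric tail, so we may sum the optimality equations up to $X$. This gives $\E[\sum_{t=1}^X(wt-g(c))]\leq0$. Since $\E[X^2]\geq\E[X]^2$, we get $w\E[X]\leq2g(c)$. For $c\geq1$, taking $\theta=c^{-1/2}$ in (\ref{eq:mark}) gives $g(c)\leq3\sqrt c$. Thus, for all $z\geq1$,
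\begin{align}
q\big(V(z+d)-V(z)\big)&\leq q\big(V(1+d)-V(1)\big)\nonumber\\
&\leq qwd\,\E[X]\leq6x\sqrt c.
\end{align}
If $c>36x^2$, then $6x\sqrt c<c$. At gain $d$, no iterate of (\ref{eq:H}) exceeds $6x\sqrt c$, and so $H<c$.
\end{Proof}

\textit{Decoupling:} A \emph{copy} for source $i$ is a regenerative single source policy that uses only the arrivals of source $i$, the states of channel $i$ and private randomness. Copies for different sources are independent.

\begin{lemma}\label{lem:copies}
For every policy $\pi$ and every $\eta>0$, there are copies whose average ages $\tilde A_i$ and storage rates $\tilde m_i$ satisfy $\tilde A_i\leq A_i^\pi+\eta$ and $\sum_i\tilde m_i\leq m^\pi+\eta$. The probability that copy $i$ stores a packet in slot $t$ converges to $\tilde m_i$.
\end{lemma}
\begin{Proof}
Copy $i$ privately simulates the other sources and channels, and follows $\pi$ for $T_0$ slots. It then stores nothing until the next reset of source $i$, and starts over. The expected length of this waiting phase and its expected total age are bounded independently of $T_0$. The renewal reward theorem gives both inequalities for large $T_0$. The cycle length is aperiodic, so the renewal theorem gives the convergence.
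\end{Proof}

\begin{lemma}\label{lem:scale}
For $m>0$, identity (\ref{eq:dual}) holds. Moreover, $L(\theta m)\leq L(m)/\theta$ for $0<\theta\leq1$.
\end{lemma}
\begin{Proof}
Every policy satisfies $J^\pi+cm^\pi\geq\sum_ig_i(c)$, with equality when each source uses its optimal stationary policy. Hence, $L(m)\geq\sum_ig_i(c)-cm$. The function $L$ is finite and non-increasing. It is convex, since policies can be mixed by an initial coin toss. If $-c$ is a subgradient at $m$, then $J^\pi+cm^\pi\geq L(m)+cm$ for every $\pi$. This proves (\ref{eq:dual}).

Next, we slow down a copy for source $i$. Each slot is declared active with probability $\theta$, one slot in advance. The copy sees only the active slots $t_1<t_2<\cdots$, and we set $t_0=0$. While the copy holds a packet, the BS retains its freshest undelivered packet. It stores this packet if the next slot is active, and parks it otherwise. Thus, it pays at most once for each storage action of the copy.

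Let $\tilde v$ be the age in the $n$th slot of the copy. For $t_{n-1}<t\leq t_n$, the real age is at most $t-t_{n-\tilde v}$. The gaps between active slots are geometric and independent of the trajectory of the copy. Given this trajectory, the expected sum of $t-t_{n-\tilde v}$ over these slots is $(\tilde v-1)/\theta^2+1/\theta^2=\tilde v/\theta^2$. The expected number of these slots is $1/\theta$. By the renewal reward theorem and Lemma~\ref{lem:single}(i),
\begin{align}
g_i(c)\leq w_i\tilde A_i/\theta+c\,\theta\tilde m_i.
\end{align}
Summing over $i$ and using Lemma~\ref{lem:copies}, we get $\sum_ig_i(c)-c\,\theta m\leq L(m)/\theta$ for every $c\geq0$. Now apply (\ref{eq:dual}) at $\theta m$.
\end{Proof}

\textit{Backup stack:} Let $0<\rho\leq1/4$. Let $\mathcal I$ be a set of sources with rates $0<\lambda_i\leq p_i$ such that
\begin{align}\label{eq:load}
\sum_{i\in\mathcal I}\lambda_i/q_i\leq\rho.
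\end{align}
Put $R_j=2^{2^j}$ for $j\geq0$. The stack is a list of packets, and is initially empty. Suppose that a slot begins with $j$ packets on the stack. Let $\bar q$ be the success probability of the top packet, with $\bar q=0$ if $j=0$. The stack is updated as follows.
\begin{itemize}
\item Source $i\in\mathcal I$ is \emph{eligible} if $q_i>R_j\bar q$. A fresh packet of an eligible source becomes a \emph{candidate} with probability $\lambda_i/(p_iR_j)$.
\item If there are candidates, then the one with the smallest source index is pushed.
\item Otherwise, the top packet is popped if its channel is ON.
\end{itemize}
The BS \emph{protects} a listed packet by storing the freshest undelivered packet of the same source, if there is one. When the channel of a protected packet is ON, a packet at least as fresh has been delivered by the end of that slot.

\begin{lemma}\label{lem:stack}
The stack never lists more than $D$ packets. If the BS protects them, then for $i\in\mathcal I$ and $M_i=\lceil1/(\rho^2\lambda_i)\rceil$,
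\begin{align}\label{eq:tail}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[(v_i(t)-M_i)^+]\leq\frac{1152\rho^2}{\lambda_i}.
\end{align}
\end{lemma}
\begin{Proof}
A height $j\geq2$ requires $Q>R_1\cdots R_{j-1}=2^{2^j-2}$, i.e., $j<D$. Also, $D\geq1$. This proves the first claim.

The \emph{own slots} of a packet are the slots that begin with it on top. We treat the bottom of the stack as a packet that is never popped. A candidate appears with probability at most $\rho/2$, so a packet of source $i$ has at most $2/q_i$ own slots in expectation. By (\ref{eq:load}), an own slot at height $j$ creates at most $2\rho/R_j$ own slots at height $j+1$ in expectation. As $R_0\cdots R_{j-1}=R_j/2$, the expected fraction $f_j$ of the first $T$ slots that begin at height $j$ satisfies
\begin{align}\label{eq:height}
f_j\leq2(2\rho)^j/R_j.
\end{align}

A \emph{round} is an own slot, together with the following slots until the packet pushed in it, if any, is popped. By downward induction on the height, its conditional expected length is at most $1+2\rho\leq2$.

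Fix $i\in\mathcal I$, and let slot $u$ begin at height $j$. Count the rounds of the top packet until it is popped or a packet of source $i$ is pushed directly on it. If $i$ is eligible, the latter has probability at least $\lambda_i/(2R_j)$ in each round. If $i$ is not eligible, the former has probability at least $\bar q/2\geq q_i/(2R_j)\geq\lambda_i/(2R_j)$. In both cases, these rounds take at most $4R_j/\lambda_i$ slots in expectation.

If a packet of source $i$ was pushed, then it has been popped by the end of that round. Otherwise, we repeat the argument at height $j-1$. At height $0$, source $i$ is eligible. Since $R_0+\cdots+R_j\leq2R_j$,
\begin{align}\label{eq:wait}
\E[W_i(u)\mid\text{history before slot }u]\leq8R_j/\lambda_i.
\end{align}
By (\ref{eq:height}), the time average of this bound is at most $32/\lambda_i$. The heights $j\geq2$ contribute at most $128\rho^2/\lambda_i$ to this average. At the heights $j\leq1$, the bound is at most $32/\lambda_i$.

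Finally, $(W_i(u)-M_i)^+\leq\mathbf 1\{W_i(u)>M_i\}\,W_i(u+M_i)$, and the indicator is known before slot $u+M_i$. By Markov's inequality, its expected time average is at most $32/(\lambda_iM_i)\leq32\rho^2$. We apply (\ref{eq:wait}) at slot $u+M_i$, and separate the heights $j\leq1$ from the others. The limiting time average of $\E[(W_i(u)-M_i)^+]$ is then at most $(32\cdot32+128)\rho^2/\lambda_i$. Now (\ref{eq:tail}) follows from (\ref{eq:forward}).
\end{Proof}

\textit{From an average limit to a hard limit:} We now combine the copies with the stack. The resulting policy is summarized in Algorithm~\ref{alg:1}.

\begin{theorem}\label{th:round}
There is an absolute constant $C$ with the following property. Consider any network with disparity at most $Q$. Let $m\geq1$, $0<\epsilon\leq1$, $\Lambda=\ln(2m/\epsilon)$ and
\begin{align}\label{eq:B}
B\geq m+D+C\big(\sqrt{m\Lambda}+\Lambda\big).
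\end{align}
For every policy $\pi$ with $m^\pi\leq m$, there is a policy $\pi'$ that never stores more than $B$ packets and satisfies $A_i^{\pi'}\leq(1+\epsilon)A_i^\pi$ for all $i$.
\end{theorem}
\begin{Proof}
Take the copies of Lemma~\ref{lem:copies} with $\eta=\epsilon/3$. Then, $\tilde A_i\leq(1+\epsilon/3)A_i^\pi$ and $\sum_i\tilde m_i<m'$, where $m'=m+1$. Let $\rho=\epsilon/(10^4m')$, $\delta=\rho^4$ and
\begin{align}\label{eq:K}
K=\Big\lceil m'+\sqrt{2m'\ln(1/\delta)}+\ln(1/\delta)\Big\rceil.
\end{align}
As $\ln(1/\delta)=O(\Lambda)$, (\ref{eq:B}) implies $K+D\leq B$ for a suitable $C$. By Bernstein's inequality, a sum of independent Bernoulli variables with mean at most $m'$ reaches $K$ with probability at most $\delta$. There is a $t^*$ such that this applies, in every slot from $t^*$ on, to the number of packets stored by the copies.

The BS simulates the copies on the real arrivals and channel states, which requires only time stamps. It maintains a list called the \emph{pool}. If the copies store at most $K$ packets at the end of a slot, then the fresh ones among them join the pool. Otherwise, these fresh packets are \emph{rejected}. A packet leaves the pool when its copy stops holding it. The copies ignore rejections. The pool gains packets only when the copies hold at most $K$, so its size never exceeds $K$.

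The BS also runs the stack with
\begin{align}\label{eq:param}
\mathcal I=\{i:4p_iq_i\tilde A_i<1\},\qquad\lambda_i=\frac{\rho}{4m'\tilde A_i}.
\end{align}
We have $\lambda_i\leq p_i$, since $\tilde A_i\geq1/p_i$. Optimizing $y$ in (\ref{eq:trunc}) gives $\tilde A_i\geq1/(2q_i(p_i+\tilde m_i))$. For $i\in\mathcal I$, this implies $1/(q_i\tilde A_i)\leq4\tilde m_i$, so (\ref{eq:load}) holds. The policy $\pi'$ protects the packets in the pool and the stack, and stores nothing else. Thus, it stores at most $K+D$ packets.

Let $\tilde v_i(t)$ be the age in copy $i$. Let $E_i(t)$ be the event that the packet which determines $\tilde v_i(t)$ was rejected. Outside $E_i(t)$, we have $v_i(t)\leq\tilde v_i(t)$.

Condition on all arrivals, channel states and private randomness of copy $i$. This fixes the arrival slot $t-\tilde v_i(t)$ of that packet, and leaves the law of the other copies unchanged. A rejection requires the other copies to store at least $K$ packets in that slot. Hence, the conditional probability of $E_i(t)$ is at most $\delta$ whenever $t-\tilde v_i(t)\geq t^*$. Due to the resets, the remaining case has probability exponentially small in $t$, and does not affect the averages.

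For $i\notin\mathcal I$, the age $v_i(t)$ is at most the time since the last reset. This time is fixed by the conditioning, and has mean at most $1/(p_iq_i)\leq4\tilde A_i$. Thus, $A_i^{\pi'}\leq(1+4\delta)\tilde A_i$.

For $i\in\mathcal I$, we use
\begin{align}
v_i(t)\leq\tilde v_i(t)+M_i\mathbf 1\{E_i(t)\}+(v_i(t)-M_i)^+.
\end{align}
Since $M_i\delta\leq2\rho^2/\lambda_i$, Lemma~\ref{lem:stack} gives
\begin{align}
A_i^{\pi'}\leq\tilde A_i+1154\rho^2/\lambda_i=(1+4616\,m'\rho)\tilde A_i.
\end{align}
In both cases, $A_i^{\pi'}\leq(1+\epsilon/2)\tilde A_i\leq(1+\epsilon)A_i^\pi$.
\end{Proof}

\begin{algorithm}[t]
\caption{Storage with a pool and a backup stack}\label{alg:1}
\begin{algorithmic}
\State \textbf{Inputs}: the copies, $K$ in (\ref{eq:K}), $\mathcal I$ and $\lambda_i$ in (\ref{eq:param})
\For{each slot}
\State Transmit the freshest available packet of each source
\State Advance the copies and the stack
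\State Remove from the pool the packets that no copy holds
\If{the copies store at most $K$ packets}
\State Add the fresh ones among them to the pool
\EndIf
\State Protect the packets in the pool and the stack
\EndFor
\end{algorithmic}
\end{algorithm}

\textit{A chain of time scales:} Next, we show that the term $D$ cannot be avoided. We construct $k+1$ sources that need little storage on average, but perform badly whenever they are confined to $k$ packets for a long time. Fix integers $k\geq0$ and $R\geq4$. Let $Z=R^{2^k}$ and $P=Z^4$. For $0\leq j\leq k$, let
\begin{align}
r_j=R^{2^{k-j}},\qquad s_j=P^{2j+1},\qquad\ell_j=P^{2j+2}.
\end{align}
Source $j$ of the chain has $p_j=q_j=1/s_j$. We define
\begin{align}
\Phi_j(t)=\sum_{i=0}^j\min\{v_i(t)/s_i,Z\},
\end{align}
which is at most $(k+1)Z\leq Z^2$. A slot is \emph{$j$-tight} if it begins with at most $j$ stored packets of the sources $0,\ldots,j$.

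\begin{lemma}\label{lem:chain}
The following hold for $0\leq j\leq k$, for any causal policy and any initial state.

(i) If $\ell_j$ consecutive slots are surely $j$-tight, then the expected average of $\Phi_j$ over them is at least $r_j/2$.

(ii) Consider $T$ consecutive slots, where $\ell_j$ divides $T$. Let $\chi(t)\in\{0,1\}$ be determined by the packets stored at the start of slot $t$, and let $\chi(t)=1$ imply that slot $t$ is $j$-tight. Suppose that $\chi$ has expected average $f$, and changes at most $\nu T$ times in expectation. Then, the expected average of $\Phi_j$ is at least $fr_j/2-2Z^2\ell_j\nu$.
\end{lemma}
\begin{Proof}
We first show that (i) implies (ii) for the same $j$. Divide the slots into windows of length $\ell_j$. The expected fraction of windows in which $\chi$ changes is at most $\ell_j\nu$. Hence, the expected fraction that begin with $\chi=1$ is at least $f-\ell_j\nu$.

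In a window that begins with $\chi=1$, modify the policy so that it stores nothing, starting with the first decision that would make $\chi=0$. Part (i) applies to the modified policy, conditioned on the past. The two policies agree unless $\chi$ changes in the window, and then their averages of $\Phi_j$ differ by at most $Z^2$. We obtain the lower bound $(f-\ell_j\nu)r_j/2-Z^2\ell_j\nu$, which implies (ii).

We prove (i) by induction on $j$. Let $\chi(t)$ indicate that slot $t$ begins with a stored packet of source $j$, and let $f$ be its expected average. Apply (\ref{eq:trunc}) with $y=r_js_j$ and $T=\ell_j$. The contribution of source $j$ to $\Phi_j$ is at least
\begin{align}\label{eq:own}
r_j-\frac{r_j^2}2\Big(f+\frac1{s_j}+\frac{s_j}{\ell_j}\Big)\geq r_j-\frac{fr_j^2}2-\frac{Z^2}P.
\end{align}
For $j=0$, we have $f=0$, and (i) follows.

For $j\geq1$, a slot with $\chi=1$ is $(j-1)$-tight. The indicator rises only after an arrival of source $j$, so it changes at most $1+2\ell_j/s_j\leq3\ell_j/s_j$ times in expectation. Since $r_{j-1}=r_j^2$, part (ii) for $j-1$ shows that the other sources contribute at least $fr_j^2/2-6Z^2/P$. Adding (\ref{eq:own}) gives $r_j-7/Z^2\geq r_j/2$.
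\end{Proof}

\begin{theorem}\label{th:gap}
Let $B\geq2$. There is an absolute constant $C'$ such that
\begin{align}\label{eq:upper}
\Gamma(B,Q)\leq\frac{B+1}{B-D-C'\sqrt{B\ln B}}
\end{align}
whenever the denominator is at least $1$. For every integer $k$ with $0\leq k\leq\min\{B-1,\,D-2\log_2B-6\}$,
\begin{align}\label{eq:lower}
\Gamma(B,Q)\geq\frac{B}{B+8}\cdot\frac{B}{B-k}.
\end{align}
Consequently, if $B\to\infty$ and $D/B\to\gamma\in[0,\infty]$, then
\begin{align}\label{eq:limit}
\Gamma(B,Q)\to\begin{cases}1/(1-\gamma),&\gamma<1,\\ \infty,&\gamma\geq1.\end{cases}
\end{align}
\end{theorem}
\begin{Proof}
Let $m$ be the denominator of (\ref{eq:upper}), and let $\epsilon=1/B$. Then, $\Lambda\leq3\ln B$, so (\ref{eq:B}) holds for a suitable $C'$. Theorem~\ref{th:round} and Lemma~\ref{lem:scale} give
\begin{align}
J(B)\leq\Big(1+\frac1B\Big)L(m)\leq\frac{B+1}{m}L(B),
\end{align}
which is (\ref{eq:upper}).

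For (\ref{eq:lower}), take the chain with $R=8B^5$ and weights $w_j=1/(B^3s_j)$. Add $n=B^2$ \emph{slow} sources, each with $p=q=1/s$ and weight $2B/(n^2s)$, where $s=nP\ell_k$. The disparity is $s/s_0\leq P^{2k+3}$. As $\log_2R\leq4B$ and $2k+3\leq5B/2$, its binary logarithm is at most $40B^22^k$. The assumption on $k$ gives $64B^22^k\leq2+\log_2Q$. Thus, the disparity is at most $Q$.

We first bound $L(B)$. For the chain, use (\ref{eq:mark}) with $\theta=1/B$. The chain then stores at most one packet on average, and costs at most $2/B$. For the slow sources, use (\ref{eq:frame}) with $F=\lceil ns/(B-1)\rceil$. They store at most $B-1$ packets on average, and cost at most $B/(B-1)+4/B$. Hence, $L(B)\leq1+8/B$.

Now take any policy with buffer size $B$, and a multiple $T\geq4ns$ of $\ell_k$. Let $\chi(t)$ indicate that slot $t$ begins with at least $B-k$ stored slow packets. Such a slot is $k$-tight. Let $f$ be the expected average of $\chi$ over the first $T$ slots.

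Suppose that $f>1/(2B)$. The indicator starts at zero and rises only after a slow arrival, so we may take $\nu=2n/s$ in Lemma~\ref{lem:chain}(ii). The average cost of the chain is then at least $(fR/2-1)/B^3\geq B$.

Suppose that $f\leq1/(2B)$. The average number $\bar x$ of stored slow packets is then at most $B-k-1/2$. Hence, $\bar x+n/s+ns/T\leq B-k$. Summing (\ref{eq:trunc}) over the slow sources with $y=ns/(B-k)$, their average cost is at least
\begin{align}
\frac{2B}{n^2s}\Big(ny-\frac{y^2(B-k)}{2s}\Big)=\frac{B}{B-k}.
\end{align}
Both cases give a cost of at least $B/(B-k)$. Thus, $J(B)\geq B/(B-k)$, which proves (\ref{eq:lower}).

The limit (\ref{eq:limit}) follows from (\ref{eq:upper}) and from (\ref{eq:lower}) with the largest allowed $k$. For $\gamma=0$, we use $\Gamma\geq1$ in place of (\ref{eq:lower}).
\end{Proof}

\textit{Whittle index policy:} The Whittle index of a packet is a storage cost at which storing and discarding it are equally good in the single source problem. At the end of each slot, the Whittle policy stores the $B$ undelivered packets with the largest indices, or all of them if there are at most $B$.

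Consider a source with $w=p=q=1/s$ and $s\geq2$. By Lemma~\ref{lem:single}(ii), the index $I$ of a packet with gain $xs$ satisfies
\begin{align}\label{eq:index}
x/2\leq I\leq\max\{1,36x^2\}.
\end{align}
We use only (\ref{eq:index}). Thus, we do not need indexability, and ties may be broken arbitrarily.

\begin{theorem}\label{th:whittle}
For every $B\geq1$ and $Q\geq1$, there is a network with $2B$ sources and disparity at most $Q$ on which the Whittle policy $\pi_W$ satisfies
\begin{align}\label{eq:whittle}
J^{\pi_W}\geq\frac{Q^{1/(8B)}}{432}\,L(B).
\end{align}
The same holds for every index policy that satisfies (\ref{eq:index}).
\end{theorem}
\begin{Proof}
Let $G=Q^{1/(2B)}$ and $y=G^{1/4}/18$. If $y<1$, then (\ref{eq:whittle}) holds on any network, so assume $y\geq1$. Put $y'=72y^2$ and $M=2(y'+4)$. Then, $M\leq152y^2$ and $4M^2\leq G$.

In this proof, let $s_j=G^j$ for $j\geq0$. For $1\leq j\leq2B$, source $j$ has $w_j=p_j=q_j=1/s_j$. Taking $\theta=1/2$ in (\ref{eq:mark}) gives $L(B)\leq6B$. A packet of source $j$ is \emph{low} if its gain is at most $ys_j$, and \emph{high} if its gain exceeds $y's_j$. By (\ref{eq:index}), every high packet has a larger index than every low packet.

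Fix a source $n>B$. For $n-B\leq k\leq n$, let $\mathcal C_k$ be the condition, at the end of a slot, that all of the sources $k,\ldots,n$ have stored packets and that the packet of source $n$ is low. A \emph{$k$-spell} starts from $\mathcal C_k$. It lasts through the first later slot in which source $n$ has an arrival, or at the end of which one of these sources has no stored packet. Let $\tau_k$ be the supremum of its expected length over all histories that satisfy $\mathcal C_k$. We claim that
\begin{align}\label{eq:spell}
\tau_k\leq Ms_{k-1},\qquad n-B\leq k\leq n.
\end{align}

The condition $\mathcal C_{n-B}$ needs $B+1$ stored packets, so we set $\tau_{n-B}=0$. Assume (\ref{eq:spell}) for some $k<n$, and start a $(k+1)$-spell. A \emph{trial} consists of a block of $h=\lceil y's_k\rceil+\lceil2s_k\rceil\leq(y'+3)s_k$ slots. If $\mathcal C_k$ holds at the end of the block, then the trial continues until this $k$-spell ends. The trial stops early if the $(k+1)$-spell ends. Its expected length is at most $h+\tau_k$.

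During the trial, source $k$ can transmit only in its arrival slots and in $k$-spells. These spells start at the beginning of the trial or after an arrival of source $k$ in the block. Hence, its expected number of transmissions is at most
\begin{align}
(1+h/s_k)(1+\tau_k)\leq M^2s_{k-1}.
\end{align}
Thus, it has a delivery in the trial with probability at most $M^2/G\leq1/4$. Also, it has no arrival in the last $\lceil2s_k\rceil$ slots of the block with probability at most $e^{-2}$.

Suppose that neither event occurs, and that the $(k+1)$-spell survives the trial. Then, source $k$ receives a high packet in the block, and any packet that replaces it is also high. The low packet of source $n$ stays in the buffer, so the high packet stays as well. Therefore, $\mathcal C_k$ holds at the end of the block, and this $k$-spell does not end in the trial. This contradicts the definition of the trial.

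Each trial thus ends the $(k+1)$-spell with probability at least $1/2$. Repeating the trials,
\begin{align}
\tau_{k+1}\leq2(h+\tau_k)\leq2\big(y'+3+M/G\big)s_k\leq Ms_k,
\end{align}
which proves (\ref{eq:spell}).

A low packet of source $n$ is transmitted at most $1+\tau_n\leq2Ms_{n-1}$ times in expectation. It is therefore delivered with probability at most $2M/G$. The expected total gain of the low packets delivered in the first $T$ slots is at most $2MyT/G\leq T/2$.

The arrival slots of the packets delivered to user $n$ cut $[0,T]$ into intervals. Except for the last interval, their lengths are the gains of these packets. Hence, the intervals longer than $ys_n$ have expected total length at least $T/2-ys_n$. An interval of length $d$ contributes at least $d^2/2$ to the total age, so $w_nA_n^{\pi_W}\geq y/4$.

Summing over the $B$ sources $n>B$ gives $J^{\pi_W}\geq By/4\geq yL(B)/24$, which is (\ref{eq:whittle}).
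\end{Proof}

We finally compare the two policies. By (\ref{eq:upper}), $J(B)\leq3L(B)$ on every network once $B$ exceeds both $2D$ and an absolute constant. By (\ref{eq:whittle}), the Whittle policy can be within a factor $r$ of $L(B)$ on every network only if $B\geq\ln Q/(8\ln(432r))$.

Now let $B\to\infty$ with $D=o(B)$ and $B=o(\log Q)$. Algorithm~\ref{alg:1}, with near-optimal copies for $L(m)$ and with $m$ and $\epsilon$ as in the proof of Theorem~\ref{th:gap}, is then asymptotically optimal uniformly over all networks. In the same regime, $J^{\pi_W}/J(B)\to\infty$ on the networks of Theorem~\ref{th:whittle}. The reason is that, under the Whittle policy, each faster source ages until it outbids a slower packet, long before that packet is likely to be delivered. Algorithm~\ref{alg:1} controls admissions instead, and never evicts a packet in favor of another source.

The constants above are large and not optimized, so the guarantees are of interest for large $B$. We have not shown that $O(\log Q)$ packets suffice for the Whittle policy.

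\end{document}
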